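# Balanced Meta Curvature-Aware Minimization Learns Exactly Invariant Deep Networks by Stabilizing a Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) asks for a predictor that survives a change in the spurious features, or *style*, of the data. Meta Curvature-Aware Minimization (MeCAM) combines an ascent perturbation on one domain with a descent perturbation on another, and its success has been attributed to flat minima. We prove a guarantee for MeCAM on unseen domains and show that it has a different cause. With equal weights, the two perturbations cancel to first order on the content parameters and damp the style parameters. For analytic networks of any depth, with weight decay and a gated first layer initialized near zero, MeCAM drives the style weights to exactly zero. It converges to a second-order stationary point of the loss of an oracle that deletes the style. Two domains that share their content suffice, however strong the spurious correlation and however slightly it is rescaled between them. With a linear head and a convex loss, the limit is minimax optimal over all style shifts, up to the weight decay. The limit can be a strict saddle of every training loss, and no method that sees only pooled data has such a guarantee. We also show that the equal weights are necessary, and that our ranges for the normalization constant and the initialization scale have the best possible exponents.

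## 1. Introduction

Networks trained on a few source domains tend to use features, such as color or background, whose relation to the label changes at test time. A basic goal of DG theory is to prove that a gradient method trains a deep network to ignore them. The known guarantees mostly concern linear or quadratic models, or global optimizers of objectives that no algorithm is known to optimize.

Chen et al. [1] proposed MeCAM, which adds a meta-learning step to Sharpness-Aware Minimization (SAM) [2]. It evaluates the source gradient at $\theta+\delta$ and the gradient of a MixStyle domain [3] at $\theta-\delta$. The correction is designed to be negligible far from stationarity and strong close to it. Their analysis treats the two losses as interchangeable, so that the correction becomes a central difference. It therefore gives no information about unseen domains.

We keep the two losses distinct. With equal weights, the leading correction is the *difference* of the two Hessians applied to $\delta$. It vanishes along directions on which the domains agree. Along the others, the normalization in $\delta$ amplifies it whenever the gradient is small. As a result, an update that stays within $O(\rho)$ of gradient descent, where $\rho$ is the perturbation radius, can turn the style-free solution from a saddle into an attractor.

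Local stability is not enough. The damping switches off whenever the network is learning, and the style weights can then grow exponentially. We bound this growth over the entire run by $\exp(o(1/\rho))$ on every coercive analytic landscape. Near a nondegenerate initialization, MeCAM first shrinks the style weights by a factor $\exp(-\Omega(1/\rho))$, so they never recover.

We make three contributions. (1) We prove that MeCAM converges to an exactly style-free, second-order stationary point. The result has no early stopping and no assumption of a benign landscape, and exact invariance survives sampling error. (2) We verify the hypotheses for networks of any depth, with either a virtual domain or unpaired real domains. (3) We show that pooled methods cannot match the guarantee, and that the conditions on the weights, normalization and initialization are needed.

## 2. Related Work

### 2.1. DG Methods

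Invariant risk minimization [4] can fail even at the population level [5, 6]. Feature matching [7] and subspace recovery [8] have guarantees for linear predictors on Gaussian data. They allow an unknown linear mixing of the features, which we cover only in part. The estimators of [9, 10] allow the content distribution to shift, but their guarantees concern global optimizers, and the general problem is NP-hard [11]. Wang et al. [12] study how invariance penalties attenuate shortcut and stable features.

The closest result is due to Xu, Gu and Fang [13]. In matrix sensing, which includes two-layer quadratic networks, they show that large-step SGD across environments suppresses spurious components from a small initialization. They require the variance of the spurious signal to be large relative to its mean, and obtain approximate recovery at a prescribed stopping time. We treat arbitrary depth and arbitrarily weak heterogeneity, and obtain exact invariance in the limit. Their bounds are explicit in the dimension, while ours are not.

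### 2.2. SAM in DG

Under suitable conditions, full-batch SAM reduces the top Hessian eigenvalue [14, 15]. CR-SAM [16] uses central differences on a single loss. Ballas and Diou [17] argue that flatness must be combined with gradient alignment. SAM is known to be attracted by some saddle points [18], which is usually regarded as a defect. We show that MeCAM does this selectively: it stabilizes style directions and still escapes along content directions.

### 2.3. Meta-learning in DG

Taylor expansions relate meta-learning to gradient alignment [19, 20], and Koyama and Yamaguchi [21] penalize the variance of gradients across domains. The matrix in Eq. (4) below is the curvature that such a penalty produces. Attraction to subspaces created by symmetry has been studied for SGD noise [22]. We build on these ideas to control the whole trajectory of a deep network.

## 3. Methodology

All proofs are in Supplementary Material A.

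### 3.1. Preliminaries

#### 3.1.1. Problem Definition

Let $f_1,\dots,f_N$ be the losses of real or virtual source domains. Write $\theta=(c,s)$ for an orthogonal splitting into content and style parameters. The update rule does not use this splitting.

**Assumption A.** The $f_i$ are $C^3$, and there is a coercive real analytic function $\phi$ such that, for all $i$ and $c$,
$$f_i(c,0)=\phi(c)+\text{const}_i,\qquad \nabla_s f_i(c,0)=0 .$$

We call $\phi$ the *oracle loss*. Theorem 3.4 verifies the assumption for deep networks.

Fix a level $\bar\phi>\min\phi$. Let $\mathcal K=\{\phi\le\bar\phi+1\}$, and let $\mathcal Z$ be the set of critical points of $\phi$ in $\mathcal K$. The Łojasiewicz inequality [23] states that near each critical point $c^*$ we have $|\phi(c)-\phi(c^*)|\le C\|\nabla\phi(c)\|^{\nu}$ for some $\nu>1$. Cover $\mathcal Z$ by finitely many such neighborhoods. On the rest of $\mathcal K$ the gradient is bounded away from zero. Decreasing $\nu$ if needed, we obtain a finite set $\mathcal V\subset\mathbb R$ and $\nu\in(1,2)$ with
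$$\operatorname{dist}(\phi(c),\mathcal V)\le C\|\nabla\phi(c)\|^{\nu}\qquad(c\in\mathcal K).\tag{1}$$
If all points of $\mathcal Z$ are nondegenerate, every $\nu\in(1,2)$ is admissible.

Constants $C,C_0,C_1,\dots$ and $O(\cdot)$ terms depend only on the losses, $\bar\phi$ and $\nu$, unless stated otherwise. For a square matrix $P$, we write $\underline\lambda(P)=\min_{\|v\|=1}v^\top Pv$.

#### 3.1.2. Update of MeCAM

Let $\mathbb E$ denote an average over ordered pairs $(f,m)$ of source losses. MeCAM iterates $\theta_{t+1}=\theta_t-\eta G(\theta_t)$, where
$$G(\theta)=\mathbb E\big[(1-\alpha-\beta)\nabla f(\theta)+\alpha\nabla f(\theta+\delta)+\beta\nabla m(\theta-\delta)\big],\qquad \delta=\frac{\rho\,\nabla f(\theta)}{\|\nabla f(\theta)\|+\epsilon}.\tag{2}$$
*One-way* MeCAM uses the single pair $(f_1,f_2)$, with $f_2$ virtual. This is Algorithm 1 of [1] with full batches and constant $\eta,\rho$. *Two-way* MeCAM averages uniformly over all ordered pairs of distinct domains. Except in Proposition 4.3(a), we take $\alpha=\beta\in(0,\tfrac12]$. We call $\Lambda=\rho/\epsilon$ the *gain*.

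To model sampling error, fix a closed ball $\Omega$ about the origin that contains the 3-neighborhood of $\mathcal K\times\{0\}$. A run is *$\zeta$-accurate* if each step replaces the $f_i$ by $C^2$ functions $\hat f_i$ such that $\nabla_s\hat f_i(c,0)=0$, with gradients and Hessians within $\zeta$ of those of $f_i$ on $\Omega$. These functions may change at every step. The *exact run* has $\zeta=0$.

### 3.2. Cross-Domain Curvature

Let $A_f(c)=\nabla_s^2f(c,0)$, and define
$$B=\mathbb E[(1-\alpha)A_f+\alpha A_m],\qquad M=\alpha\,\mathbb E[(A_f-A_m)A_f].\tag{3}$$
The matrix $B$ is the style curvature of the averaged training loss. It has a negative eigenvalue when using style lowers that loss to second order. For two-way MeCAM, exchanging $f$ and $m$ gives
$$M=\tfrac\alpha2\,\mathbb E[(A_f-A_m)^2]\succeq0 .\tag{4}$$

**Lemma 3.1.** *Let $\rho^2\le\epsilon\le\rho\le1$, $c\in\mathcal K$ and $r=\|s\|+\zeta\le1$. Put $g=\nabla\phi(c)$ and $\lambda(c)=\rho/(\|g\|+\epsilon)$. The direction $G=(G_c,G_s)$ of a $\zeta$-accurate step satisfies*
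$$\|G_c-g\|\le C_0(\rho\Lambda\|g\|+r),\tag{5}$$
$$\|G_s-(B(c)+\lambda(c)M(c))s\|\le C_0\Lambda(\rho+r/\epsilon)\|s\|.\tag{6}$$

Thus the content approximately follows gradient descent on the oracle loss. The style feels the extra curvature $\lambda M$, where $\lambda$ is of order $\rho$ far from stationarity and equals $\Lambda$ at stationarity. This is the two-stage behavior sought in [1], acting on the disagreement between domains.

We say that a gain $\Lambda$ has *margin* $\gamma\in(0,1]$ if
$$\underline\lambda\big(B(c)+\Lambda M(c)\big)\ge\gamma\qquad\text{for all }c\in\mathcal Z.\tag{7}$$

### 3.3. Exact Invariance of MeCAM

**Convergence analysis.** We say that MeCAM *succeeds* from $\theta_0$ with tolerance $\zeta_0$ if the following hold.

- **(S1)** Every $\zeta$-accurate run with $\zeta\le\zeta_0$ is bounded and satisfies $\|s_t\|\le e^{-\gamma\eta t/8}$ for all $t$.
- **(S2)** The exact run converges to a point $(c_\infty,0)$ with $\nabla\phi(c_\infty)=0$ and $\nabla^2\phi(c_\infty)\succeq0$. Moreover, $\sum_t\|\nabla f_i(\theta_t)\|^2<\infty$ for every $i$.
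- **(S3)** As $\zeta\to0$, we have $\limsup_t\phi(c_t)\le\phi(c_\infty)+o(1)$ uniformly over $\zeta$-accurate runs.

**Theorem 3.2.** *Under Assumption A, there is a constant $C$ with the following property. Let $\Lambda\ge1$ have margin $\gamma$, and let $\rho\Lambda+\eta\Lambda^2\le\gamma/C$. Then there is $r_0>0$ such that MeCAM succeeds, with tolerance $r_0$, from almost every $\theta_0$ with $\phi(c_0)\le\bar\phi$ and $\|s_0\|\le r_0$.*

Here $r_0$ depends on the hyperparameters and could be exponentially small in $1/\rho$. The next theorem gives polynomial scales.

**Theorem 3.3.** *Under Assumption A, suppose that some gain $\Lambda_0\ge1$ has margin $\gamma$, and that $\underline\lambda(M)\ge0$ near $\mathcal Z$. Let $c^\circ\in\mathcal Z$ satisfy $\phi(c^\circ)\le\bar\phi$ and $\underline\lambda(M(c^\circ))>0$. There is $K$, depending only on these data, such that the following holds for each $a\in(3-\nu,2]$ and all sufficiently small $\rho$. With*
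$$\epsilon=K\rho^{a},\qquad \eta\le\rho^2,$$
*MeCAM succeeds, with tolerance $\rho^3$, from almost every $\theta_0$ within distance $\rho^a$ of $(c^\circ,0)$. Furthermore,*
$$\|s_t\|\le\exp\!\big(-\rho^{1-a}/K^2-\gamma\eta t/8\big)\qquad\text{whenever }\eta t\ge1.$$

The choice $a=2$ is always allowed. For nondegenerate landscapes, every $a\in(1,2]$ is allowed. The style and content parameters may start at the same scale.

**Generalization analysis.** Let domain $i$ have bounded data $(X,Y)\sim P_i$, with $X=(X_{\mathcal C},X_{\mathcal S})$. Assume that the law of $(X_{\mathcal C},Y)$ is the same in all source domains. A *style shift* is any distribution with this same law of $(X_{\mathcal C},Y)$.

Let $F_\omega$ be a network and $\ell$ a loss, nonnegative on the labels, such that $(z,\omega,y)\mapsto\ell(F_\omega(z),y)$ is real analytic. This allows any depth, tanh or GELU activations, softmax attention, and the squared or cross-entropy loss. We consider two first layers.

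- **Gated model.** Here $h_\theta(X)=F_\omega(p\odot q\odot X)$ and $\mathcal S$ is an unknown set of coordinates. The input may be the output of a frozen backbone. We set $s=(p_j,q_j)_{j\in\mathcal S}$. Each $j\in\mathcal S$ has the *style statistic* $\xi_i=E_{P_i}[X_j\mid X_{\mathcal C},Y]$.
- **Dense model.** Here $h_\theta(X)=F_\omega(WX)$, $\mathcal S$ is an unknown subspace and $\mathcal C=\mathcal S^\perp$. Each $P_i$ is invariant under $X_{\mathcal S}\mapsto-X_{\mathcal S}$, as for a texture whose energy reveals the label. We set $s=W|_{\mathcal S}$. The single style statistic is $\xi_i=E_{P_i}[X_{\mathcal S}X_{\mathcal S}^\top\mid X_{\mathcal C},Y]$.

All layers are trained. Let $\theta^\circ=(c^\circ,0)$ have a zero first layer and arbitrary remaining weights, and take $\bar\phi>\phi(c^\circ)$. We use weight decay toward $\theta^\circ$, as in [24], with any $\mu\in(0,1]$:
$$f_i(\theta)=R_{P_i}(h_\theta)+\tfrac\mu2\|\theta-\theta^\circ\|^2,\qquad R_P(h)=E_P\,\ell(h(X),Y).\tag{8}$$

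Call the sources *diverse* if, for each style statistic, there are real numbers $\tau_i$ with $\sum_i\tau_i=1$ and $\sum_i\tau_i\xi_i=0$ almost surely. Let $\Theta$ be the largest of the sums $\sum_i|\tau_i|$. Two domains are diverse if each statistic satisfies $\xi_2=\kappa\xi_1$ for some $\kappa\ne1$, which may depend on the statistic.

**Theorem 3.4.** *Both models satisfy Assumption A.*

*(a) For two-way MeCAM on diverse sources, every $\Lambda\ge N^2\Theta^2/(2\alpha\mu)$ has margin $\mu/2$.*

*(b) For one-way MeCAM, suppose $\xi_2=\kappa\xi_1$ for all statistics, with a common $\kappa\in[0,1)$. Then $\Lambda=1/(\alpha(1-\kappa)\mu)$ has margin $\alpha(1-\kappa)\mu/2$.*

*In either case, fix such a gain and take $\rho,\eta$ small enough. From almost every point of a ball about $\theta^\circ$, MeCAM converges to a second-order stationary point of the oracle loss. The limiting network does not depend on $X_{\mathcal S}$, so its risk under every style shift equals its source risk.*

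*(c) In case (a) for the gated model, suppose that $F_\omega(0)$ does not depend on $\omega$. Suppose also that at $\theta^\circ$ the pooled risk has a nonzero derivative in each style weight $w_j=p_jq_j$. Then Theorem 3.3 applies at $\theta^\circ$.*

Part (b) covers MixStyle applied to centered style coordinates in the gated model. It replaces $X_{\mathcal S}$ by $uX_{\mathcal S}+(1-u)X'_{\mathcal S}$, with an independent sample $X'$ and an independent weight $u$ of mean $\frac12$. Hence $\kappa=\frac12$, and $P_1$ may be the empirical distribution of any finite training set.

Part (a) needs no paired samples. In the gated model, empirical losses satisfy $\nabla_s\hat f_i(c,0)=0$. With $n$ samples per domain, Hoeffding's inequality and a covering of $\Omega$ give $\zeta=O(\sqrt{\log n/n})$ with probability $1-1/n$, where the constant depends on the network and the data bound. So $n=\tilde O(\rho^{-6})$ samples give *exact* invariance in part (c).

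For a convex problem, the limit is globally optimal.

**Corollary 3.5.** *In the gated model, let $h_\theta(X)=\langle w,X\rangle$ with $w=p\odot q$, and let $\ell$ be convex in its first argument. The limit $w_\infty$ in Theorem 3.4 minimizes the source risk plus $\mu\|w\|_1$ among vectors supported on $\mathcal C$. For every $w$, with suprema over all style shifts,*
$$\sup_PR_P(w_\infty)\le\sup_PR_P(w)+\mu\|w\|_1 .$$

## 4. Comparisons

### 4.1. Comparison with Sharpness-Based DG Methods

We use the two-bit model of [6]. The label $Y$ is a uniform sign, and $Y$, $X_1Y$, $X_2Y$ are independent signs. In problem $\mathcal P(k,\Delta)$, both domains have $E[X_1Y]=k\in(0,1)$, while $E[X_2Y]=k\pm\Delta$ with $0<\Delta<1-k$. The content is $X_1$. The *mirror* problem exchanges the two coordinates.

**Proposition 4.1.** *Every randomized learner that sees only the pooled source distribution has expected classification error at least $\frac12$ on some style shift of $\mathcal P(k,\Delta)$ or of its mirror. Two-way MeCAM, run as in Corollary 3.5 with loss $\frac12(h-Y)^2$ and $\mu<k$, has error $(1-k)/2$ on every style shift of both.*

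The first statement is a standard symmetry argument. It covers ERM, SAM, MeCAM with $m=f$, and every rule that selects minima of the pooled loss by flatness.

For $k=\frac12$, $\Delta\le\frac14$ and $\mu=\frac18$, Section A.8 shows that the limit of MeCAM is a strict saddle of both source losses. Corollary 3.5 also applies to the two-bit examples in which linear invariant risk minimization selects a style-dependent predictor [6].

### 4.2. Extensibility Analysis

The theorems apply to the population version of the model in [13], with orthogonal signal spaces. Neither large heterogeneity nor their diagonal dominance condition is needed.

**Proposition 4.2.** *Let $V$ have orthonormal columns, let $Z^\star\succeq0$ satisfy $Z^\star V=0$, and let $\Sigma_1,\Sigma_2$ be symmetric with $\Sigma_1-\Sigma_2$ invertible. For $U\in\mathbb R^{d\times d}$, put*
$$f_i(U)=\tfrac14\|UU^\top-Z^\star-V\Sigma_iV^\top\|_F^2+\tfrac\mu2\|U\|_F^2 .$$
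*Theorem 3.3 applies to two-way MeCAM at $U=0$. From almost every initialization it allows, $U_tU_t^\top$ converges to the positive part of $Z^\star-\mu I$.*

### 4.3. Discussion on Hyperparameters

**Proposition 4.3.** *In (a)–(c), consider two-way MeCAM on $\mathcal P(\frac12,\Delta)$ with the linear gated model, loss $\frac12(h-Y)^2$, $\mu=\frac18$ and $\Delta\le\frac14$.*

*(a) Let $\alpha,\beta\ge0$ be unequal, and let $(\alpha+\beta)\Delta^2\le|\alpha-\beta|/64$. For all $\rho,\epsilon>0$, either the oracle optimum is linearly unstable, or the zero predictor is an attracting fixed point for all small $\eta$.*

*(b) If $\epsilon\ge8\alpha\Delta^2\rho$, the oracle optimum is linearly unstable.*

*(c) There is $C$ such that, for all $\epsilon>0$ and all small $\rho,\eta$, every exact run that starts with $\|\theta_0\|\le\frac14$ and $|p_2+q_2|\ge C\rho$ has $\liminf_t\|s_t\|\ge\frac18$.*

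*(d) Let $\epsilon=K\rho^2$ with $0\le K<\alpha/4$. There is a coercive polynomial $f=m=\phi$ such that, for all small $\rho$ and then all small $\eta$, MeCAM has an attracting fixed point within $O(\rho^2)$ of a strict saddle of $\phi$.*

By (a), equal weights are the only fixed choice with a general guarantee. By (b) and (d), both ends of the range $\rho^2\lesssim\epsilon\lesssim\rho$ are needed, so $\epsilon$ is more than a numerical safeguard. On this problem, the gain in Theorem 3.4(a) is within a factor 32 of the necessary one.

The oracle loss of this problem is nondegenerate, so Theorem 3.3 gives success at initialization scale $\rho^a$ for every $a\in(1,2]$. By (c), a uniform initialization at scale $\rho^a$ with $0<a<1$ fails with probability tending to one.

## 5. Conclusion

Balanced MeCAM trains deep networks to exact invariance by damping the directions on which domain curvatures disagree. The solution it reaches need not be a minimum of the training loss, so flatness does not account for this guarantee.

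The results have limits. Their constants depend on the network, and for deep networks they give second-order stationarity rather than global optimality. They do not cover ReLU activations, Adam or small batches, so they do not directly explain the benchmark numbers in [1]. Two further cases remain open: (1) large content shifts between real source domains; and (2) label-dependent style means entering a dense first layer. In the second case, the style-free solution is generally not a critical point of the training loss, so an $O(\rho)$ correction cannot hold it in place.

# Supplementary Material

## A. Proofs

Let $L\ge1$ bound the first three derivatives of all $f_i$ on $\Omega$. Write $g_t=\nabla\phi(c_t)$ and $r_t=\|s_t\|+\zeta$.

### A.1. Proof of Lemma 3.1

Fix a pair $(f,m)$. By Assumption A, $\nabla\hat f(\theta)=(g,0)+O(r)$. The perturbation is $\delta=\hat\lambda\nabla\hat f(\theta)$, where $\hat\lambda=\rho/(\|\nabla\hat f(\theta)\|+\epsilon)\le\Lambda$. Hence
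$$\|\delta\|\le\rho,\qquad\|\delta\|^2\le\rho\Lambda(\|g\|+Cr),\qquad|\hat\lambda-\lambda|\le C\Lambda r/\epsilon .$$

*Content.* Keeping $\delta$ fixed, replace $\hat f,\hat m$ by $f,m$ in Eq. (2), at a cost $O(\zeta)$. Taylor's theorem gives
$$G=\mathbb E\big[(1-\alpha)\nabla f(\theta)+\alpha\nabla m(\theta)+\alpha(\nabla^2f-\nabla^2m)(\theta)\,\delta+O(\zeta+\|\delta\|^2)\big].$$
By Assumption A, $\nabla^2f(c,0)=\operatorname{diag}(\nabla^2\phi(c),A_f(c))$. So the content rows of $(\nabla^2f-\nabla^2m)(\theta)$ are $O(\|s\|)$. Since $\rho\Lambda\le1$, Eq. (5) follows.

*Style.* For $(c',s')\in\Omega$,
$$\nabla_s\hat f(c',s')=\int_0^1\nabla_s^2\hat f(c',us')\,s'\,du=\big(A_f(c)+O(\zeta+\|c'-c\|+\|s'\|)\big)s',$$
and the same holds for $\hat m$. At $\theta$, this yields
$$\|\delta_s\|\le C\Lambda\|s\|,\qquad\delta_s=\lambda A_fs+O(\Lambda r/\epsilon)\|s\| .$$
Applying it at $\theta$ and $\theta\pm\delta$ yields
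$$G_s=\mathbb E\big[(1-\alpha)A_fs+\alpha A_ms+\alpha(A_f-A_m)\delta_s\big]+O\big(\Lambda(r+\rho)\big)\|s\| .$$
Substituting for $\delta_s$ proves Eq. (6). ∎

### A.2. Control of the Whole Trajectory

Put $\sigma(c)=\underline\lambda(B(c)+\lambda(c)M(c))$. We first show that, for a large enough constant $C_1$,
$$\|s_{t+1}\|\le\|s_t\|\exp\!\big(-\eta\sigma(c_t)+C_1\eta(\rho\Lambda+\Lambda r_t/\epsilon+\eta\Lambda^2)\big),\tag{9}$$
$$\phi(c_{t+1})\le\phi(c_t)-\tfrac\eta4\|g_t\|^2+C_1\eta r_t^2,\tag{10}$$
provided that $\rho^2\le\epsilon\le\rho\le1$, $c_t\in\mathcal K$, $r_t\le\epsilon$ and $C_1\max(\rho\Lambda,\eta)\le1$.

For Eq. (9), expand $\|s_t-\eta G_s\|^2$. Use Eq. (6), its consequence $\|G_s\|\le C\Lambda\|s_t\|$, and $1+x\le e^x$.

For Eq. (10), note that the content step has length at most 1 and $\eta L\le1$. Therefore
$$\phi(c_{t+1})\le\phi(c_t)-\eta\langle g_t,G_c\rangle+\tfrac\eta2\|G_c\|^2=\phi(c_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\|G_c-g_t\|^2 .$$
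By Eq. (5), $\|G_c-g_t\|^2\le\frac12\|g_t\|^2+2C_0^2r_t^2$, which gives Eq. (10).

The next lemma bounds the time during which the damping is off.

**Lemma A.1.** *There is $C_2$ with the following property. Let $\eta,r\le1$. Suppose that $c_t\in\mathcal K$, $r_t\le r$ and Eq. (10) hold for $t_0\le t<T$. Then $\phi(c_T)\le\phi(c_{t_0})+C_2r$. For every $b>0$ with $b^2\ge8C_1r^2$,*
$$\eta\,\#\{t_0\le t<T:\|g_t\|>b\}\le C_2\big(b^{\nu-2}+\eta(T-t_0)r^2/b^2\big).$$

*Proof.* A step that increases $\phi$ has $\|g_t\|^2\le4C_1r^2$ and increases it by at most $C_1r^2$. By Eq. (1), the interval of values it crosses lies within $Cr$ of $\mathcal V$. If $\phi(c_T)>\phi(c_{t_0})$, these intervals cover $[\phi(c_{t_0}),\phi(c_T)]$. The length of this interval is therefore at most $2|\mathcal V|Cr$, which proves the first claim.

For the second, we use a truncated Łojasiewicz reparametrization:
$$\psi(v)=\int_{-\infty}^v\max\{b^\nu,\operatorname{dist}(v',\mathcal V)\}^{-2/\nu}\,dv' .$$
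Since $2/\nu>1$, we have $0\le\psi\le Cb^{\nu-2}$ and $0<\psi'\le b^{-2}$. So each step increases $\psi(\phi)$ by at most $C_1\eta r^2/b^2$.

If $\|g_t\|>b$, then $\phi$ drops by at least $\eta\|g_t\|^2/8$. On the interval $[\phi(c_t)-\eta\|g_t\|^2/8,\ \phi(c_t)]$, the distance to $\mathcal V$ is at most $C\|g_t\|^\nu$, by Eq. (1) and $\|g_t\|\le L$. Also $b^\nu\le\|g_t\|^\nu$. Thus $\psi'\ge1/(C\|g_t\|^2)$ on this interval, and $\psi(\phi)$ drops by at least $\eta/(8C)$. Summing over all steps proves the claim. ∎

**Lemma A.2.** *Let $\rho^2\le\epsilon\le\rho\le1$. Suppose that $b>0$, $\Gamma\ge1$ and $r\in(0,\epsilon]$ satisfy the following.*

1. *On $\mathcal K$, $\sigma\ge\gamma/2$ where $\|\nabla\phi\|\le b$, and $\sigma\ge-\Gamma$ elsewhere.*
2. *$C_1(\rho\Lambda+\Lambda r/\epsilon+\eta\Lambda^2)\le\gamma/4$.*
3. *$C_2r\le\frac12$, $8C_1r^2\le b^2$ and $16\Gamma C_2r^2\le\gamma b^2$.*

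*Put $Q=\exp(2\Gamma C_2b^{\nu-2})$. If $\zeta\le r/2$, $\phi(c_{t_0})\le\bar\phi+\frac12$ and $Q\|s_{t_0}\|\le r/2$, then for all $t\ge t_0$,*
$$c_t\in\mathcal K,\qquad\|s_t\|\le Q\|s_{t_0}\|e^{-\gamma\eta(t-t_0)/8}.$$

*Proof.* The claim holds at $t_0$. Assume it for $t_0\le t<T$. Then $r_t\le r$, and Eqs. (9) and (10) apply at these steps. Lemma A.1 gives $\phi(c_T)\le\bar\phi+1$.

The exponent in Eq. (9) is at most $-\gamma\eta/4$ when $\|g_t\|\le b$, and at most $-\gamma\eta/4+2\Gamma\eta$ otherwise. By Lemma A.1 and condition 3, the sum of these exponents is at most
$$-\tfrac{\gamma\eta}4(T-t_0)+2\Gamma C_2\big(b^{\nu-2}+\eta(T-t_0)r^2/b^2\big)\le\log Q-\tfrac{\gamma\eta}8(T-t_0).$$
This completes the induction. ∎

### A.3. Proof of Theorem 3.2

#### A.3.1. Decay of the Style Parameters

Take $C=8C_1$. The hypotheses imply $\rho^2\le\epsilon\le\rho\le1$. The function $\sigma$ is continuous on the compact set $\mathcal K$, and $\sigma\ge\gamma$ on $\mathcal Z$. So condition 1 of Lemma A.2 holds for some $b$ and $\Gamma$. Conditions 2 and 3 hold for small $r$. Taking $r_0=r/(2Q)$ and $t_0=0$ gives (S1).

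The remaining steps use only (S1), $c_t\in\mathcal K$ and the conditions of Lemma A.2.

#### A.3.2. Convergence of the Exact Run

By Eq. (10) and (S1), $\sum_t\|g_t\|^2<\infty$. Since $\|\nabla f_i(\theta_t)\|\le\|g_t\|+L\|s_t\|$, the sums in (S2) are finite.

For large $t$ we have $\|g_t\|\le b$, and Eq. (9) gives $\|s_{t+1}\|^2\le(1-\gamma\eta/4)\|s_t\|^2$. The analytic function $\Psi(\theta)=\phi(c)+4(C_1+1)\|s\|^2/\gamma$ therefore satisfies
$$\Psi(\theta_t)-\Psi(\theta_{t+1})\ge\tfrac\eta4\big(\|g_t\|^2+\|s_t\|^2\big).$$
Both $\|\nabla\Psi(\theta_t)\|$ and $\|\theta_{t+1}-\theta_t\|$ are at most a multiple of $\|g_t\|+\|s_t\|$, with a factor independent of $t$.

We apply [25, Theorem 3.2]. For analytic $\Psi$, it states that a bounded sequence converges if there is $k>0$ such that, for all large $t$,
$$\Psi(\theta_t)-\Psi(\theta_{t+1})\ge k\|\nabla\Psi(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|,$$
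and $\Psi(\theta_{t+1})=\Psi(\theta_t)$ implies $\theta_{t+1}=\theta_t$. Both conditions hold here. Thus $\theta_t\to(c_\infty,0)$ with $c_\infty\in\mathcal Z$.

#### A.3.3. Avoidance of Content Saddles

We follow the argument of [26]. The map $g\mapsto g/(\|g\|+\epsilon)$ is $C^1$. Its derivative has norm at most $1/\epsilon$ and equals $I/\epsilon$ at zero. So $G$ is $C^1$, and $\|DG\|\le C\Lambda$ on the open 2-neighborhood $\mathcal U$ of $\mathcal K\times\{0\}$. We may assume that $C_1$ exceeds this constant. Condition 2 then makes $\Phi=\mathrm{id}-\eta G$ a local diffeomorphism on $\mathcal U$. All our runs stay in $\mathcal U$.

At a common critical point of the $f_i$, write $H_f=\nabla^2f$. Differentiating Eq. (2), for arbitrary $\alpha$ and $\beta$, gives
$$DG=\mathbb E\big[(1-\beta)H_f+\beta H_m+\Lambda(\alpha H_f-\beta H_m)H_f\big].\tag{11}$$
For $\alpha=\beta$ and $c\in\mathcal Z$, this equals $\operatorname{diag}(\nabla^2\phi(c),\,B+\Lambda M)$ at $(c,0)$. If $\nabla^2\phi(c)\not\succeq0$, then $D\Phi$ has an eigenvalue larger than 1.

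The center-stable manifold theorem [27, Theorem III.7] applies to such a fixed point of a $C^1$ local diffeomorphism. It gives an open neighborhood and a $C^1$ disc of positive codimension that contains every point whose forward orbit stays in that neighborhood.

Countably many of these neighborhoods cover all such fixed points. A run converging to one of the fixed points eventually lies on one of the discs. The discs are null sets, and preimages of null sets under $\Phi|_{\mathcal U}$ are null. This proves (S2) for almost every $\theta_0$.

#### A.3.4. Sampling Error

Fix a small $r'>0$. Choose $t_1\ge t_0$ such that $e^{-\gamma\eta t_1/8}\le r'$ and the exact run has $\phi(c_{t_1})\le\phi(c_\infty)+r'$. As $\zeta\to0$, the perturbed updates converge uniformly on $\mathcal U$ to the exact one. So for small $\zeta\le r'$, every $\zeta$-accurate run has $\phi(c_{t_1})\le\phi(c_\infty)+2r'$. Lemma A.1, started at $t_1$, gives $\phi(c_t)\le\phi(c_\infty)+(2+2C_2)r'$ for all later $t$. This proves (S3). ∎

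### A.4. Proof of Theorem 3.3

Put $\sigma^\circ=\frac12\underline\lambda(M(c^\circ))$ and $C_3=e^{4L}(1+4C_0)$, and take
$$K=\max\{16C_1/\gamma,\ 16C_1/\sigma^\circ,\ LC_3\}.$$
Since $1<a\le2$, the gain $\Lambda=\rho^{1-a}/K$ tends to infinity as $\rho\to0$. Also $\rho\Lambda\le1/K$ and $\eta\Lambda^2\le1/K^2$.

#### A.4.1. Initial Contraction

Let $t_0=\lceil1/\eta\rceil$, so that $1\le\eta t_0\le2$. We show by induction that, for $t\le t_0$,
$$\|c_t-c^\circ\|\le C_3\rho^a,\qquad\|s_t\|\le\rho^ae^{-\sigma^\circ\Lambda\eta t/4}.$$
Assume this up to time $t<t_0$. Then $c_t\in\mathcal K$ for small $\rho$, and $r_t\le2\rho^a\le\epsilon$. By Eq. (5),
$$\|c_{t+1}-c^\circ\|\le(1+2L\eta)\|c_t-c^\circ\|+2C_0\eta\rho^a .$$
Iterating from time zero gives the first bound at $t+1$.

Next, $\|g_t\|\le LC_3\rho^a\le\epsilon$, so $\lambda(c_t)\ge\Lambda/2$. For small $\rho$ we have $\underline\lambda(M(c_t))\ge\sigma^\circ$, and hence $\sigma(c_t)\ge\sigma^\circ\Lambda/2-L$. The exponent in Eq. (9) is at most
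$$\eta\big(-\sigma^\circ\Lambda/2+L+2C_1+2C_1\Lambda/K\big)\le-\eta\sigma^\circ\Lambda/4$$
for small $\rho$. This completes the induction. In particular, $\|s_{t_0}\|\le\rho^ae^{-\sigma^\circ\Lambda/4}$ and $\phi(c_{t_0})\le\bar\phi+\frac12$.

#### A.4.2. All Later Times

We apply Lemma A.2 with $b=\rho/(2\Lambda_0)$ and $r=2\rho^3$. For small $\rho$, we have $r\le\epsilon\le b$.

If $\|\nabla\phi(c)\|\le b$, then $\lambda(c)\ge\Lambda_0$. By compactness, such points of $\mathcal K$ approach $\mathcal Z$ uniformly as $\rho\to0$. So $\underline\lambda(M(c))\ge0$, and
$$\sigma(c)\ge\underline\lambda\big(B(c)+\Lambda_0M(c)\big)\ge\gamma/2 .$$
Elsewhere $\lambda(c)\le2\Lambda_0$. Thus condition 1 holds with $\Gamma$ *independent of $\rho$*. Condition 2 holds because $\Lambda r/\epsilon\le2/K^2$. Condition 3 holds because $r/b\to0$.

Now $\log Q$ is a fixed multiple of $\rho^{\nu-2}$. Since $a>3-\nu$, it is $o(\Lambda)$. Hence, for small $\rho$,
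$$Q\|s_{t_0}\|\le\rho^ae^{-\sigma^\circ\Lambda/8}\le\rho^3 .$$
Lemma A.2 and $\rho^ae^{\gamma\eta t_0/8}\le1$ give $\|s_t\|\le\exp(-\sigma^\circ\Lambda/8-\gamma\eta t/8)$ for $t\ge t_0$. Since $K\ge8/\sigma^\circ$, this is the stated bound. Together with Section A.4.1, it gives (S1). Sections A.3.2–A.3.4 then give (S2) and (S3). ∎

### A.5. Proof of Theorem 3.4

At $s=0$ the network depends only on $X_{\mathcal C}$, so the functions $f_i(\cdot,0)$ coincide. In both models $f_i$ is even in $s$, so $\nabla_sf_i(c,0)=0$. The integrand in Eq. (8) extends holomorphically to a neighborhood of any compact set of parameters and data, so $f_i$ is analytic. Coercivity follows from $\ell\ge0$ and $\mu>0$. This verifies Assumption A.

Write $A_{f_i}=\mu I+D_i$ and $\tilde\ell(z)=\ell(F_\omega(z),Y)$. At $s=0$, the derivatives of $\tilde\ell$ at the first-layer output depend on the data only through $(X_{\mathcal C},Y)$.

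In the gated model, $D_i$ is block diagonal, and the block of feature $j$ is
$$E\big[\partial_{z_j}\tilde\ell\cdot\xi_i\big]\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
In the dense model there is one block, with $\langle v,D_iv\rangle=E\operatorname{tr}(v^\top\nabla^2\tilde\ell\,v\,\xi_i)$. In both cases, each block is obtained from $\xi_i$ by a linear map that does not depend on $i$. We work within one block.

*(a)* Diversity gives $\sum_i\tau_iD_i=0$. The mean $\bar D$ of the $D_i$ therefore equals $N^{-1}\sum_{i,i'}\tau_i(D_{i'}-D_i)$. By Eq. (4),
$$\|\bar Dv\|^2\le\Theta^2\max_{i,i'}\|(D_i-D_{i'})v\|^2\le\frac{N^2\Theta^2}{\alpha}\,\langle v,Mv\rangle.\tag{12}$$
We have $B=\mu I+\bar D$. For a unit vector $v$ and the stated gains,
$$\langle v,(B+\Lambda M)v\rangle\ge\mu-\|\bar Dv\|+\frac{\|\bar Dv\|^2}{2\mu}\ge\frac\mu2 .$$

*(b)* Here $D_2=\kappa D_1$. With $\chi=\alpha(1-\kappa)$, Eq. (3) gives $B=\mu I+(1-\chi)D_1$ and $M=\chi D_1(\mu I+D_1)$. For $\Lambda=1/(\chi\mu)$, an eigenvalue $x$ of $D_1$ yields the following eigenvalue of the symmetric matrix $B+\Lambda M$:
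$$\mu+(2-\chi)x+x^2/\mu\ \ge\ \mu(\chi-\chi^2/4)\ \ge\ \chi\mu/2 .$$

In both cases $\Lambda\ge1$, and Theorem 3.2 gives the convergence statement.

*(c)* At $\theta^\circ$, the gate gradients vanish because $p=q=0$. The $\omega$-gradient vanishes because $F_\omega(0)$ is constant. So $c^\circ\in\mathcal Z$. By hypothesis, every block of $\bar D(c^\circ)$ is invertible, so Eq. (12) gives $M(c^\circ)\succ0$. Eq. (4) and part (a) supply the other hypotheses of Theorem 3.3. ∎

### A.6. Proof of Corollary 3.5

We use the relation between Hadamard products and the lasso [28]. For $j\in\mathcal C$, let $x_j$ be the derivative of the source risk in $w_j$ at $w_\infty$. Stationarity gives
$$x_jq_j+\mu p_j=0,\qquad x_jp_j+\mu q_j=0 .$$
If $(p_j,q_j)\ne0$, these equations force $w_j\ne0$ and $x_j=-\mu\operatorname{sign}w_j$. If $(p_j,q_j)=0$, the corresponding Hessian block has eigenvalues $\mu\pm x_j$, so $|x_j|\le\mu$ by (S2). These are the optimality conditions of the convex $\ell_1$-regularized problem on $\mathcal C$.

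Let $P_0$ be the style shift with $X_{\mathcal S}=0$. For every style shift $P$ and every $w$,
$$R_P(w_\infty)=R_{P_0}(w_\infty)\le R_{P_0}(w)+\mu\|w\|_1 .$$
Taking suprema proves the claim. ∎

### A.7. Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* In both problems, the pooled distribution has $Y$, $X_1Y$, $X_2Y$ independent, with means $0,k,k$. So the learner's output has the same law in both.

In each problem, take the target in which the style bit is the negative of the content bit. These two targets differ only by flipping $Y$. The errors of any classifier on them sum to 1, so one of the expected errors is at least $\frac12$.

The sources are diverse because $\xi_i=(k\pm\Delta)Y$. By Corollary 3.5, MeCAM puts weight $k-\mu>0$ on the content bit and zero on the other. Its error is therefore $(1-k)/2$. ∎

*Proposition 4.2.* Let $s=V^\top U$. Let $c$ consist of the remaining rows of $U$ in an orthonormal basis extending $V$, and let $Z$ be the corresponding block of $Z^\star$. Up to constants,
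$$f_i=\tfrac14\|cc^\top-Z+\mu I\|_F^2+\tfrac12\|cs^\top\|_F^2+\tfrac14\|ss^\top-\Sigma_i\|_F^2+\tfrac\mu2\|s\|_F^2 .$$
Assumption A holds, and $A_{f_i}s=\mu s+sc^\top c-\Sigma_is$. So $B$ is bounded below, and $M$ is left multiplication by $\frac\alpha2(\Sigma_1-\Sigma_2)^2\succ0$. A large gain has margin 1, and Theorem 3.3 applies at the origin.

At the limit, put $S=cc^\top-Z+\mu I$. Stationarity gives $Sc=0$. Since $c$ has more columns than rows, there is a unit vector $z$ with $cz=0$. The Hessian of $\phi$ in the direction $xz^\top$ equals $x^\top Sx$, so $S\succeq0$. Thus $Z-\mu I=cc^\top-S$ is the decomposition into positive and negative parts. ∎

### A.8. Proof of Proposition 4.3

With $k_i=\frac12\pm\Delta$, the source risks are
$$R_i(w)=\tfrac12-\tfrac12w_1-k_iw_2+\tfrac12(w_1^2+w_2^2)+\tfrac12k_iw_1w_2 .$$
Use the orthogonal coordinates $u_j=(p_j+q_j)/\sqrt2$ and $v_j=(p_j-q_j)/\sqrt2$. Then $w_j=(u_j^2-v_j^2)/2$, and
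$$\partial_{u_j}f_i=(\mu+\partial_jR_i)u_j,\qquad\partial_{v_j}f_i=(\mu-\partial_jR_i)v_j .$$
The critical points of $\phi$ are the origin and the two optima $u_1^2=\frac34$, $v_1=0$. Its Hessian eigenvalues there are $(-\frac38,\frac58)$ and $(\frac34,\frac14)$, so all are nondegenerate.

Suppose that, at a common critical point, the two source Hessians share an eigenvector with eigenvalues $x\pm y$. By Eq. (11), $DG$ has the eigenvalue
$$x+\Lambda\big((\alpha-\beta)x^2+(\alpha+\beta)y^2\big).\tag{13}$$
At the origin both Hessians are diagonal, with $x\in\{-\frac38,\frac58\}$. At an oracle optimum, $w=(\frac38,0)$, and the $u_2$ direction has $x=-\frac9{32}$ and $|y|=\frac{13}{16}\Delta$. In particular, this point is a strict saddle of both source losses.

*(a)* If $\alpha<\beta$, the bracket in Eq. (13) is negative in the $u_2$ direction at the optimum, since $\frac{81}{1024}>\frac1{64}$. The optimum is therefore unstable.

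Let $\alpha>\beta$. If $\Lambda(\alpha-\beta)\le\frac83$, that eigenvalue is at most $-\frac9{32}+\frac83\cdot\frac{97}{1024}<0$. If $\Lambda(\alpha-\beta)>\frac83$, all eigenvalues at the origin are positive, so the origin attracts for small $\eta$.

*(b)* At the optimum, Eq. (13) is at most $-\frac9{32}+2\alpha\Lambda\Delta^2\le-\frac1{32}$.

*(c)* Let $\bar f$ and $\bar R$ be the averages over the two domains. On bounded sets, $G=\nabla\bar f+O(\rho)$ uniformly in $\epsilon$.

At a critical point of $\bar f$, we have $2\langle\nabla\bar R(w),w\rangle+\mu\|\theta\|^2=0$. Convexity of $\bar R$ then gives $\bar f\le\bar R(0)=\frac12$. So for small $\rho,\eta$, every step from $\{\frac{17}{32}\le\bar f\le\frac9{16}\}$ decreases $\bar f$, and no step from $\{\bar f\le\frac{17}{32}\}$ exceeds $\frac9{16}$. The compact set $\{\bar f\le\frac9{16}\}$ is thus forward invariant. It contains the ball $\|\theta\|\le\frac14$.

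Using $\frac12\|\theta\|^2\ge w_1+w_2$ and minimizing over $w_2$,
$$\bar f\ge\tfrac12-\tfrac38w_1+\tfrac12w_1^2-\tfrac12\big(\tfrac38-\tfrac14w_1\big)^2 .$$
This exceeds $\frac9{16}$ for $w_1\ge1$, so $w_1\le1$ along the run.

When $|u_2|\le\frac14$, we have $w_2\le\frac1{32}$, and hence $\mu+\partial_2\bar R\le-\frac3{32}$. The next value of $|u_2|$ is then at least $(1+\frac{3\eta}{32})|u_2|-O(\eta\rho)$. This is at least $(1+\frac\eta{32})|u_2|$ if $|u_2|\ge C\rho/\sqrt2$ with $C$ large. So $|u_2|$ grows until it exceeds $\frac14$. For small $\eta$, one step cannot take it from above $\frac14$ to below $\frac18$, and it increases in between. It therefore stays at least $\frac18$.

*(d)* Take
$$\phi(c)=\tfrac12(c_1^2-c_2^2)-\tfrac16c_1^3-\tfrac12c_1c_2^2+\|c\|^4,$$
which has a strict saddle at 0. The second difference of the gradient of its cubic part is $-(\|\delta\|^2,2\delta_1\delta_2)$. That of its quartic part is linear in $c$ and quadratic in $\delta$. So, as $\rho\to0$, the map $z\mapsto\rho^{-2}G(\rho^2z)$ converges in $C^1$, on compact sets avoiding 0, to
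$$G_0(z)=g-\alpha\big(\|n\|^2,\,2n_1n_2\big),\qquad g=(z_1,-z_2),\quad n=\frac{g}{\|g\|+K}.$$
Choose $y\in(\frac12,1]$ with $\alpha y(1-y)=K$. At $z=(\alpha y^2,0)$ we have $n=(y,0)$, $G_0=0$ and $DG_0=\operatorname{diag}(2y-1,1)$.

By the inverse function theorem, for small $\rho$ the map $G$ has a zero within $O(\rho^2)$ of the origin, at which the eigenvalues of $DG$ have positive real parts. This fixed point attracts for small $\eta$. ∎
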